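\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{The quantum memory needed to approach\\ the capacity of bosonic channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attaining the classical capacity of an optical channel calls for collective measurements, and hence for quantum memory at the receiver. We determine how much memory is needed, up to a logarithmic factor. We consider receivers that keep at most $q$ qubits between the arrival of one mode and the next, with no limit on classical memory, processing power, or codeword length. The channel is any phase-insensitive bosonic Gaussian channel of nonzero gain other than the noiseless channel and the quantum-limited amplifiers. It is used without feedback, under a mean photon-number constraint, and codewords may be entangled. We prove that for large $q$ the best rate falls short of capacity by at least $c/\sqrt{q}$ and at most $c'\sqrt{(\ln q)/q}$, where the positive constants depend on the channel and the energy and are not made explicit. Thus, to come within $\delta$ of capacity, on the order of $\delta^{-2}$ qubits are necessary and on the order of $\delta^{-2}\ln(1/\delta)$ suffice. The same bounds govern the number of modes in a joint-detection receiver. They also hold for finite classical-quantum channels with positive definite outputs whose optimal ensemble is unique and noncommuting.
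\end{abstract}

\section{Introduction}

In 1979 Holevo showed that a joint measurement of several channel outputs can yield more information per output than any measurement of a single one \cite{Hol79}. The coding theorems of Hausladen \textit{et al}.~\cite{HJSWW96}, Holevo \cite{Hol98}, and Schumacher and Westmoreland \cite{SW97} later identified the limit of this effect. For optical links the limit is known explicitly. Giovannetti \textit{et al}.~found it for the pure-loss channel \cite{GGLMSY04}, and the solution of the Gaussian optimizer conjecture extended the formula to all phase-insensitive channels \cite{GHG15}.

Attention then turned to the resources needed to approach this limit. Wilde, Renes, and Guha obtained second-order achievable rates for the pure-loss channel, and used finite-blocklength achievability curves to estimate how many symbols a joint-detection receiver must act on \cite{WRG16}. Mahmood, Wagner, and Wilde have recently found the exact second-order term for phase-insensitive channels under constraints on the mean and variance of the photon number \cite{MWW26}.

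These results concern the length of a codeword, which need not be the size of the quantum receiver. A receiver can measure a few modes at a time, pass soft information to a classical decoder, and rely on a much longer outer code. Chung, Guha, and Zheng stressed this distinction and proved achievable rates for pure-state channels with joint measurements of bounded length \cite{CGZ16}. A more general receiver feeds each arriving mode into a small quantum register, as in \cite{BCZ13,dSGD13}, and never has to end a measurement at a block boundary. Small registers can already be useful for decoding particular codes \cite{BCOC26}. Converse bounds are known for specific architectures, including product measurements \cite{KR01}, Gaussian receivers \cite{TG14}, and coherent feedback receivers \cite{CGZ17}. Here we prove a converse for all receivers of a given size, and show that it is tight up to a logarithmic factor.

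\section{Summary of Results}

Let $\cG_{\kappa,\nu}$ be the channel that maps the coherent state $|\alpha\rangle$ to a thermal state of mean photon number $\nu$, displaced by $\sqrt{\kappa}\alpha$. It exists when $\nu\geq\max\{0,\kappa-1\}$. We assume throughout that
\begin{equation}
\kappa>0,\qquad \nu\geq0,\qquad \nu>\kappa-1. \label{eq:assume}
\end{equation}
This includes the pure-loss channels $\cL_\eta\equiv\cG_{\eta,0}$ with $0<\eta<1$, the thermal channels, the additive-noise channels, and the noisy amplifiers. With at most $N_S>0$ input photons per mode on average, the capacity in nats is
\begin{equation}
C=g(N_1)-g(\nu),\qquad N_1\equiv\kappa N_S+\nu,\qquad g(x)\equiv(x+1)\ln(x+1)-x\ln x.
\end{equation}

Let $C(n,q)$ be the capacity when the receiver processes $n\geq1$ modes at a time and keeps at most $q\geq0$ qubits from one group to the next (Definition~\ref{def:receiver}). Our main result, Theorem~\ref{thm:main}, is that
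\begin{equation}
\frac{c}{\sqrt{n+q}}\ \leq\ C-C(n,q)\ \leq\ c'\sqrt{\frac{\ln(1+n+q)}{n+q}}, \label{eq:main}
\end{equation}
where $c,c'>0$ depend only on $\kappa$, $\nu$, and $N_S$. The case $n=1$ describes an arbitrary receiver with $q$ qubits of memory. The case $q=0$ describes joint detection of $n$ modes with feed-forward. The right inequality in \eqref{eq:main} follows from concatenated coding, as in \cite{CGZ16}. Our contribution is the left inequality.

That inequality does not follow from a second-order converse, because the receiver need not make any decision after $n$ modes. A classical channel with positive dispersion, for example, suffers no penalty at all in this model. Section~\ref{sec:finite} makes the contrast precise. For a finite channel with positive definite outputs and a unique optimal ensemble, the penalty is zero if that ensemble commutes and obeys \eqref{eq:main} otherwise.

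The converse rests on the following alternative. Consider the next $n$ modes, conditioned on everything the receiver holds.
\begin{enumerate}
\item Their relative entropy to a thermal state may be of order $\sqrt n$ or more. In that case the code has wasted this much capacity.
\item Otherwise, the fluctuations of photon loss force most modes to be almost independent of \emph{all} the others. The receiver must then either preserve the quantum state of each such mode or lose a constant amount of information, and its memory is too small to preserve them all. The argument can be repeated on the order of $\sqrt n$ times, and the losses add.
\end{enumerate}
Several ingredients have precedents. Relating the slope of an entropy to the predictability of one symbol is the idea behind area theorems \cite{MMRU09}, and revealing a few symbols inside a chain rule is the pinning method \cite{Mon08}. The dimension bound is a relative of the blind compression theorem of Koashi and Imoto \cite{KI01}. The description of loss as the removal of particles is standard and is also used in \cite{MWW26}.

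Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:local} proves the independence statement, and Section~\ref{sec:block} turns it into a one-shot converse for a single group of modes. We prove \eqref{eq:main} in Section~\ref{sec:rates}, treat finite channels in Section~\ref{sec:finite}, and end with open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and known results}

We write $H$, $I$, and $D$ for entropy, mutual information, and relative entropy, and set $H(A|U)\equiv H(A)-I(A;U)$ when $H(A)<\infty$. All states have finite mean photon number and all classical registers are countable. The thermal state with mean photon number $x$ is $\theta_x$, and
\[
\theta\equiv\theta_{N_1},\qquad \beta\equiv\ln(1+1/N_1).
\]
The notation $a\lesssim b$ hides a constant depending only on the channel and $N_S$. We use four known results.

\begin{itemize}
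\item[(A)] \textit{Minimum output entropy} \cite{GHG15}. Every output of $\cG_{\kappa,\nu}^{\otimes m}$ has entropy at least $mg(\nu)$.
\item[(B)] \textit{Recoverability} \cite{JRSWW18}. For a state $\rho$ and a channel $\cM$ on separable Hilbert spaces, there is a channel $\cR$ such that, whenever $D(\omega\|\rho)<\infty$,
\[
D(\omega\|\rho)-D(\cM(\omega)\|\cM(\rho))\geq\tfrac14\|\omega-\cR(\cM(\omega))\|_1^2 .
\]
\item[(C)] \textit{Continuity} \cite{Win16}. On states in which a mode $A$ has mean photon number at most $E$, the function $H(A|U)$ is uniformly continuous in trace norm, with a modulus that does not depend on the system $U$.
\item[(D)] \textit{The Powers--St\o rmer inequality} \cite{PS70}. For states $\rho$ and $\omega$, we have $\|\sqrt\rho-\sqrt\omega\|_2^2\leq\|\rho-\omega\|_1$.
\end{itemize}

\subsection{Receivers with bounded quantum memory}

A code of length $m$ assigns to each of $M$ equiprobable messages an arbitrary state of $m$ input modes. Its total photon number, averaged over messages, must have mean at most $mN_S$. There is no feedback and no shared entanglement.

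\begin{definition}\label{def:receiver}
An $(n,q)$-receiver takes the output modes in consecutive groups of $n$. It applies a quantum instrument to each group together with its quantum memory, and the instrument may depend on all earlier outcomes. It retains only the classical outcome and a new quantum memory of at most $q$ qubits. After the last group it measures the memory and guesses the message. We denote by $C(n,q)$ the supremum of the rates $(\ln M)/m$ achievable by such receivers with error probability vanishing as $m\to\infty$.
\end{definition}

Workspace used during an instrument is free. A mode that is delayed, or partly measured and saved for later, counts toward the memory. An $(n,q)$-receiver is also a $(jn,q)$-receiver for every integer $j\geq1$.

\subsection{Injective channels}

Call a channel \emph{injective} if it is injective on trace-class operators. A one-mode Gaussian channel with nonzero gain, phase-conjugating or not, is injective. Indeed, it acts on characteristic functions by an invertible change of argument followed by multiplication by a Gaussian. We need injectivity in a form that tolerates errors and side information.

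\begin{lemma}\label{lem:inj}
Let $\cK$ be an injective channel on one mode $A$. For all $E,\gamma>0$ there is $\gamma'>0$ with the following property. For any system $U$ and any states $\omega,\omega'$ on $AU$ in which $A$ has mean photon number at most $E$,
\[
\|(\cK\otimes\id)(\omega-\omega')\|_1\leq\gamma'\quad\Longrightarrow\quad\|\omega-\omega'\|_1\leq\gamma .
\]
\end{lemma}

\begin{proof}
The positive operators on $A$ with trace at most one and mean photon number at most $E$ form a compact set in trace norm. Hence $\cK^{-1}$ is uniformly continuous on the image of this set. For $0\leq P\leq I$ on $U$, both $\Tr_U[P\omega]$ and $\Tr_U[P\omega']$ lie in the set, and their images differ by at most $\gamma'$. They therefore differ by at most some $\gamma''$ that tends to zero with $\gamma'$.

Every contraction on $U$ is a combination of four such operators $P$ with coefficients of modulus one. So each block $\langle j|\omega-\omega'|k\rangle$ in the number basis of $A$ has trace norm at most $4\gamma''$. Projecting onto photon numbers below $r$ changes each state by at most $2\sqrt{E/r}$, and thus
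\[
\|\omega-\omega'\|_1\leq4r^2\gamma''+4\sqrt{E/r}.
\]
Choose first $r$ and then $\gamma'$.
\end{proof}

\subsection{Tapping the input}\label{sec:tap}

By \eqref{eq:assume}, we can fix $\eta\in(0,1)$ so close to one that $\nu/\eta\geq\kappa/\eta^2-1$. Then
\begin{equation}
\cG_{\kappa,\nu}=\cG_{\kappa/\eta,\nu}\circ\cL_\eta,\qquad
\cG_{\kappa/\eta,\nu}=\cL_\eta\circ\cG_{\kappa/\eta^2,\nu/\eta}. \label{eq:factor}
\end{equation}
Realize the initial loss by a beam splitter, and call its reflected mode the \emph{tap}. Measure the tap with a fixed countable POVM whose statistics determine every trace-class operator, and call the outcome $Z$. This defines a channel $\cJ$ from an input mode to the pair consisting of $Z$ and an output mode. The variable $Z$ appears only in the analysis, and neither party sees it.

Let $\Psi_{RB}$ be the two-mode squeezed vacuum that purifies $\theta$, and let $\sigma_{ZB}\equiv\cJ(\theta_{N_S})$.

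\begin{lemma}\label{lem:tap}
There is an injective channel $\cK$ from $R$ to $Z$ such that $\sigma_{ZB}=(\cK\otimes\id)(\Psi_{RB})$.
\end{lemma}

\begin{proof}
For the input $\theta_{N_S}$, the tap and the output are in a mixture of the coherent states $|\sqrt{1-\eta}\,\alpha\rangle\otimes|\xi\rangle$. Here $\alpha$ and $\xi-\sqrt\kappa\alpha$ are independent complex Gaussian variables with variances $N_S$ and $\nu$. Given $\xi$, the tap is in a fixed thermal state displaced by a nonzero multiple of $\xi$.

Heterodyne detection of $R$, followed by conjugation and rescaling of the outcome, produces $\xi$ with the correct distribution and leaves $B$ in $|\xi\rangle$. Preparing the tap from $\xi$ then gives a Gaussian channel with nonzero gain from $R$ to the tap. Let $\cK$ be this channel followed by the POVM.
\end{proof}

\section{Nearly thermal states after loss}\label{sec:local}

Let $B=B_1\cdots B_n$ consist of $n$ modes with total photon number $\hat K$, and let $Q$ be a finite-dimensional system of any size. Put $h(k)\equiv n\ln(1+N_1)+\beta k$, so that $\theta^{\otimes n}=e^{-h(\hat K)}$. Define the \emph{deficit} of a state $\rho$ on $QB$ by
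\begin{equation}
F(\rho)\equiv D(\rho\|\rho_Q\otimes\theta^{\otimes n})=\Tr[\rho\,h(\hat K)]-H(B|Q)_\rho\geq0. \label{eq:F}
\end{equation}
We write $\rho_{-i}$ for the state with $B_i$ traced out, and $\theta\otimes\rho_{-i}$ for the state with $B_i$ replaced by $\theta$.

In general, a small deficit does not make one mode independent of the rest. A single parity check on the photon numbers costs a bounded deficit, and yet it correlates every mode with the others. The next theorem shows that after loss, such correlations cost a deficit of order $\sqrt n$.

\begin{theorem}\label{thm:local}
There is a constant $b$, depending only on $\eta$ and $N_1$, such that the following holds for $\varepsilon\in(0,1/2]$ and $n\geq n_0(\varepsilon)$. If $\rho=(\id_Q\otimes\cL_\eta^{\otimes n})(\rho')$ for some state $\rho'$, and $F(\rho)\leq\varepsilon^2\sqrt n$, then $\Tr[\rho\hat K]\leq n(N_1+1)$ and
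\begin{equation}
\frac1n\sum_{i=1}^n\|\rho-\theta\otimes\rho_{-i}\|_1^2\leq b\,\varepsilon. \label{eq:local}
\end{equation}
Neither $b$ nor $n_0$ depends on $Q$.
\end{theorem}

The proof uses a one-mode inequality, which we establish in Appendix~\ref{app:production}.

\begin{lemma}\label{lem:production}
Let $\omega$ be a state of a mode $A$ and a system $U$, and let $N,u>0$. Put $\omega'=(\cL_{e^{-u}}\otimes\id)(\omega)$ and $N'=Ne^{-u}$. Then
\[
D(\omega\|\theta_N\otimes\omega_U)-D(\omega'\|\theta_{N'}\otimes\omega_U)\geq\frac{u}{32(1+N)}\,\|\omega'-\theta_{N'}\otimes\omega_U\|_1^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $x=\Tr[\rho\hat K]/n$ and $\varphi(N,x)=\ln(1+N)+x\ln(1+1/N)$. Since $H(B|Q)\leq ng(x)$,
\[
F(\rho)\geq n\,[\varphi(N_1,x)-g(x)].
\]
The bracket is strictly convex in $x$, with minimum zero at $x=N_1$. Hence $x=N_1+O(n^{-1/4})$, which gives the first claim.

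For $t\in[\eta,1]$, let $\rho(t)=(\id\otimes\cL_t^{\otimes n})(\rho')$. We will show that the deficit stays small when $t$ is slightly larger than $\eta$, and then apply Lemma~\ref{lem:production}.

\textbf{Photon-number sectors.} Identify the $k$-photon subspace with the symmetric subspace of $(\mathbb C^n)^{\otimes k}$. Its dimension $d_k$ satisfies $\ln d_k\leq ng(k/n)\leq h(k)$. Let $p_N$ be the probability that $\rho'$ contains $N$ photons. Conditioned on this event, let $\rho_{N,k}$ be the state of $Q$ and $k$ of the photons. Loss keeps each photon independently, so pinching $\rho(t)$ with respect to $\hat K$ gives
\[
\sum_{N,k}p_N\,w_{N,t}(k)\,\rho_{N,k},\qquad w_{N,t}(k)\equiv\binom Nk t^k(1-t)^{N-k}.
\]
Pinching and mixing each increase the conditional entropy by an amount between zero and the Shannon entropy of $(N,k)$. This entropy is $O(\ln n)$, because $N$ has mean $O(n)$. Therefore
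\begin{equation}
\Big|F(\rho(t))-\sum_Np_NG_N(t)\Big|\lesssim\ln n,\qquad G_N(t)\equiv\sum_kw_{N,t}(k)\,F(\rho_{N,k}). \label{eq:sectors}
\end{equation}
In the $k$-photon sector we have $|H(B|Q)|\leq\ln d_k$, and so
\begin{equation}
0\leq h(k)-ng(k/n)\leq F(\rho_{N,k})\leq2h(k). \label{eq:range}
\end{equation}
The photons are exchangeable, so strong subadditivity makes $k\mapsto H(\rho_{N,k})$ concave. Thus $k\mapsto F(\rho_{N,k})$ is convex, and its Bernstein polynomial $G_N$ is convex in $t$.

\textbf{A slightly better channel.} For $\lambda\in[0,1]$, define $t_\lambda$ by
\[
\frac{t_\lambda}{1-t_\lambda}=\frac{\eta}{1-\eta}\,e^{\lambda/\sqrt n}.
\]
Then $w_{N,t_\lambda}(k)=w_{N,\eta}(k)\exp[\lambda k/\sqrt n-N\psi(\lambda/\sqrt n)]$, where $\psi(y)=\ln(1-\eta+\eta e^y)$. Since $\psi(0)=0$ and $0\leq\psi''\leq1/4$, we have, pointwise in $k$,
\begin{equation}
w_{N,t_\varepsilon}\leq e^{N/(8n)}\,w_{N,\eta}^{1-\varepsilon}\,w_{N,t_1}^{\varepsilon}\leq e^{N/(8n)}\left(2w_{N,\eta}+\varepsilon^2w_{N,t_1}\right). \label{eq:binomial}
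\end{equation}
The second step applies the weighted arithmetic-geometric mean inequality to $\varepsilon^{-\varepsilon/(1-\varepsilon)}w_{N,\eta}$ and $\varepsilon w_{N,t_1}$, and uses $\varepsilon^{-\varepsilon/(1-\varepsilon)}\leq2$.

Fix a constant $a$ such that $g(\eta y)\leq\beta\eta y/2$ for all $y\geq a$. If $N\leq an$, then convexity and \eqref{eq:range} give
\[
G_N(t_1)\leq G_N(\eta)+\frac{t_1-\eta}{1-\eta}\,G_N(1)\leq G_N(\eta)+O(\sqrt n).
\]
Combining this with \eqref{eq:binomial} yields
\begin{equation}
G_N(t_\varepsilon)\lesssim G_N(\eta)+\varepsilon^2\sqrt n. \label{eq:harnack}
\end{equation}
If $N>an$, then \eqref{eq:range} and the concavity of $g$ give $G_N(\eta)\geq\beta\eta N/2$, while $G_N(t_\varepsilon)\leq2h(N)\lesssim N$. So \eqref{eq:harnack} holds in this case too. By \eqref{eq:sectors}, for large $n$,
\begin{equation}
F(\rho(t_\varepsilon))\lesssim\varepsilon^2\sqrt n. \label{eq:better}
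\end{equation}

Put $u=\ln(t_\varepsilon/\eta)$, which is bounded above and below by constant multiples of $\varepsilon/\sqrt n$, and put $\theta^+=\theta_{N_1e^u}$. Replacing $\theta$ by $\theta^+$ in the deficit of $\rho(t_\varepsilon)$ changes it by $n[\varphi(N_1e^u,xe^u)-\varphi(N_1,xe^u)]$. This is $O(n^{1/4})$, because $\partial_N\varphi(N,x)=(N-x)/(N(N+1))$. Hence, for large $n$,
\begin{equation}
D\big(\rho(t_\varepsilon)\,\big\|\,\rho_Q\otimes(\theta^+)^{\otimes n}\big)\lesssim\varepsilon^2\sqrt n. \label{eq:better2}
\end{equation}

\textbf{Attenuating one mode at a time.} Apply $\cL_{e^{-u}}$ to modes $1,\dots,n$ in turn, in both arguments of \eqref{eq:better2}. Let $\rho^{(i)}$ be the first argument after $i$ steps, so that $\rho^{(n)}=\rho$. The second argument is always a product state, and step $i$ leaves the marginal on the other systems unchanged. The relative entropy therefore decreases at step $i$ by exactly
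\[
D\big(\rho^{(i-1)}\big\|\theta^+\otimes\rho^{(i)}_{-i}\big)-D\big(\rho^{(i)}\big\|\theta\otimes\rho^{(i)}_{-i}\big).
\]
By Lemma~\ref{lem:production}, this is at least a constant multiple of $u\|\rho^{(i)}-\theta\otimes\rho^{(i)}_{-i}\|_1^2$. The remaining steps can only reduce this trace distance. Summing over $i$ gives
\[
u\sum_i\|\rho-\theta\otimes\rho_{-i}\|_1^2\lesssim\varepsilon^2\sqrt n,
\]
which proves \eqref{eq:local}.
\end{proof}

\section{A one-shot converse for a group of modes}\label{sec:block}

Start from any state of a finite-dimensional memory $Q$ and input modes $A_1\cdots A_n$. Applying $\cJ^{\otimes n}$ produces tap outcomes $Z^n$ and output modes $B$. Let $\cM$ be an instrument from $QB$ to a classical outcome $Y$ and a new memory $Q'$. For a classical variable $W$ correlated with $QB$, define the information \emph{lost} by the instrument as
\[
L(W)\equiv I(W;QB)-I(W;YQ').
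\]
The chain rule and data processing give
\begin{equation}
L(WW')=L(W)+L(W'|W),\qquad L(W'|W)\geq0, \label{eq:chain}
\end{equation}
where $L(W'|W)$ is the average of $L(W')$ over the states conditioned on $W$.

\begin{theorem}\label{thm:block}
There are $c_0>0$ and $n_1$, depending only on $\kappa$, $\nu$, and $N_S$, such that whenever $n\geq n_1$ and $\ln\dim Q'\leq ng(N_1)/2$,
\[
F(\rho_{QB})+L(Z^n)\geq c_0\sqrt n .
\]
\end{theorem}

We first show that some single tap outcome suffers a constant loss.

\begin{lemma}\label{lem:step}
There are constants $\varepsilon,\ell,E>0$ such that the following holds for large $n$ when $\ln\dim Q'\leq ng(N_1)/2$. Condition on any values of the tap outcomes in a set $S$ of at most $n/12$ modes. If the conditional state $\rho$ of $QB$ satisfies $F(\rho)\leq\varepsilon^2\sqrt n$, then there is $i\notin S$ for which, in the conditional state,
\[
L(Z_i)\geq\ell\qquad\text{and}\qquad I(Z_i;QB)\leq g(E).
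\]
\end{lemma}

\begin{proof}
By \eqref{eq:factor}, the conditional state is still an output of $\id\otimes\cL_\eta^{\otimes n}$, so Theorem~\ref{thm:local} applies. Call a mode $i\notin S$ \emph{regular} if $B_i$ has mean photon number at most $8(N_1+1)$ and $\|\rho-\theta\otimes\rho_{-i}\|_1^2\leq8b\varepsilon$. By Markov's inequality, at least $2n/3$ modes are regular.

Put $E=8(N_1+1)\max\{1,1/\kappa\}$. For a regular mode, the input, the tap, and the output all have mean photon number at most $E$. The quantity $I(Z_i;QB)$ is at most the entropy of the tap, so it is at most $g(E)$.

Suppose, for a contradiction, that $L(Z_i)<\ell$ for every regular mode. Fix such a mode, and let $U$ consist of $Q$ and the other output modes. Below, $\approx$ means that the trace distance is bounded by a function of $\varepsilon$ and $\ell$ that tends to zero with them. This function does not depend on $n$, the state, or the instrument.

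\textbf{The input is nearly thermal.} Let $\omega$ be the conditional state of $A_iU$ before the channel acts on $A_i$. Then $(\cG_{\kappa,\nu}\otimes\id)(\omega)=\rho\approx\cG_{\kappa,\nu}(\theta_{N_S})\otimes\rho_U$. Lemma~\ref{lem:inj} gives $\omega\approx\theta_{N_S}\otimes\rho_U$. Applying $\cJ$, we obtain
\begin{equation}
\rho_{Z_iB_iU}\approx\sigma_{ZB}\otimes\rho_U. \label{eq:product}
\end{equation}

\textbf{The mode can be recovered.} Apply (B) to the states of $QB$ conditioned on $Z_i$, and average over $Z_i$. This shows that $\cR\circ\cM$ moves $\rho_{Z_iB_iU}$ by at most $2\sqrt\ell$. Let $\cR_i=\Tr_U\circ\,\cR$, and define the one-mode channel
\[
\Lambda(\cdot)=\cR_i(\cM(\,\cdot\otimes\rho_U)).
\]
By \eqref{eq:product},
\begin{equation}
(\id\otimes\Lambda)(\sigma_{ZB})\approx\sigma_{ZB}. \label{eq:fixed}
\end{equation}
By Lemma~\ref{lem:tap}, the two sides are the images under $\cK\otimes\id$ of $(\id\otimes\Lambda)(\Psi)$ and $\Psi$. A second use of Lemma~\ref{lem:inj} gives $(\id\otimes\Lambda)(\Psi)\approx\Psi$.

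\textbf{Counting dimensions.} Regard $\sqrt\rho$ as a vector, using the number basis for the modes. This vector purifies $\rho$, with a reference system made of a copy of $Q$ and modes $R_1,\dots,R_n$. Each $R_i$ has the same mean photon number as $B_i$. By (D), the marginal on $R_iB_iU$ is $\approx\Psi\otimes\rho_U$. Applying $\cM$ and then $\cR_i$ therefore leaves $R_i$ and the recovered mode in a state $\approx\Psi$.

The conditional entropy of $\Psi$ is $-g(N_1)$. By (C) and data processing, we can fix $\varepsilon$ and $\ell$ so small that
\[
H(R_i|YQ')\leq-\tfrac78\,g(N_1)
\]
for every regular mode. All these inequalities refer to one and the same state. Let $R$ denote the collection of regular reference modes. Since $Y$ is classical and conditional entropy is subadditive,
\[
-\ln\dim Q'\leq H(R|YQ')\leq\sum_{i\ \mathrm{regular}}H(R_i|YQ')\leq-\tfrac7{12}\,ng(N_1).
\]
This contradicts the bound on $\dim Q'$.
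\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:block}]
Take $\varepsilon$, $\ell$, and $E$ from Lemma~\ref{lem:step}. We may assume that $F(\rho_{QB})\leq\varepsilon^2\sqrt n/4$. Let $T=\lfloor\varepsilon^2\sqrt n/(4g(E))\rfloor$.

Reveal tap outcomes one at a time, for at most $T$ steps. At each step, stop if the deficit of the current conditional state exceeds $\varepsilon^2\sqrt n$. Otherwise reveal $Z_i$ for the first mode $i$ supplied by Lemma~\ref{lem:step}.

By \eqref{eq:F}, each step raises the expected deficit by $I(Z_i;B|Q)\leq I(Z_i;QB)\leq g(E)$. The final deficit thus has mean at most $\varepsilon^2\sqrt n/2$. By Markov's inequality, all $T$ steps are taken with probability at least $1/2$. Every step taken contributes at least $\ell$ to the loss, and the transcript $W$ is a function of $Z^n$. Hence \eqref{eq:chain} gives $L(Z^n)\geq L(W)\geq\ell T/2$.
\end{proof}

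\begin{remark}
The size of the incoming memory $Q$ plays no role in Theorem~\ref{thm:block}, and the outgoing memory may have a number of qubits proportional to $n$. This is what gives the correct exponent in \eqref{eq:main}. If we instead accounted for the memory by adding $O(q)$ to the information in each group, we would need $n$ of order $q^2$, and the resulting gap would be only of order $1/q$.
\end{remark}

\section{Coding rates with bounded quantum memory}\label{sec:rates}

\begin{theorem}\label{thm:main}
Let $\kappa$ and $\nu$ satisfy \eqref{eq:assume}, and let $N_S>0$. There are $c,c'>0$ such that, for all $n\geq1$ and $q\geq0$, the capacity of Definition~\ref{def:receiver} obeys
\[
\frac{c}{\sqrt{n+q}}\ \leq\ C-C(n,q)\ \leq\ c'\sqrt{\frac{\ln(1+n+q)}{n+q}} .
\]
\end{theorem}

\begin{proof}
\textbf{Converse.} Replace $n$ by its smallest multiple that is at least $\max\{n_1,\,2q\ln2/g(N_1)\}$. The new value is $\lesssim n+q$, and Theorem~\ref{thm:block} applies to it. So it suffices to prove $C(n,q)\leq C-c_0/\sqrt n$ for this value. After padding with vacuum inputs, we may assume that $n$ divides the code length $m$.

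Let $W$ consist of the message and all $m$ tap outcomes. Let $B^{(j)}$ be the $j$th group of output modes, with photon number $\hat K_j$. Let $V_j$ and $Q_j$ be the receiver's classical record and quantum memory after this group. Put $J_j=I(W;V_jQ_j)$, so that $J_0=0$.

Conditioned on a value of $V_{j-1}$, the memory and the $j$th group are in the setting of Section~\ref{sec:block}. Let $F_j$ and $L_j$ be the averages over $V_{j-1}$ of the deficit and of the loss $L(W)$. Since $W$ includes the tap outcomes of this group, \eqref{eq:chain} and Theorem~\ref{thm:block} give $F_j+L_j\geq c_0\sqrt n$. Therefore
\begin{align}
J_j-J_{j-1}&=H(B^{(j)}|V_{j-1}Q_{j-1})-H(B^{(j)}|V_{j-1}Q_{j-1}W)-L_j\\
&=\langle h(\hat K_j)\rangle-F_j-L_j-H(B^{(j)}|V_{j-1}Q_{j-1}W)\\
&\leq\langle h(\hat K_j)\rangle-c_0\sqrt n-H(B^{(j)}|B^{(1)}\cdots B^{(j-1)}W).
\end{align}
The first line is the chain rule, and the second uses \eqref{eq:F}. The third uses data processing, as $V_{j-1}Q_{j-1}$ is obtained from the earlier groups by a channel.

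Now sum over $j$. The photon-number constraint gives $\sum_j\langle h(\hat K_j)\rangle\leq mg(N_1)$. The conditional entropies add up to the entropy of all $m$ outputs given $W$. For each value of $W$, these modes are an output of $\cG_{\kappa/\eta,\nu}^{\otimes m}$, so this entropy is at least $mg(\nu)$ by (A). For a code with error probability $P_e$, Fano's inequality now yields
\[
(1-P_e)\ln M-\ln2\leq J_{m/n}\leq m\left(C-c_0/\sqrt n\right).
\]

\textbf{Codebook construction.} For the other direction we build an inner code of large length $r$. Let $N'=N_S(1-1/r)$ and $N_1'=\kappa N'+\nu$. Draw $M$ coherent-state codewords with independent complex Gaussian amplitudes of variance $N'$. We use the random-coding bound of \cite{Hay07}. It follows from \cite[Lemma~2]{HN03} and the trace inequality of \cite{Aud07}, which remains valid in infinite dimensions \cite{Oga11}. For $s\in(0,1)$, it bounds the expected error probability by $4M^sf(s)^r$, where
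\[
f(s)=\mathbb E_\alpha\Tr\big[\cG_{\kappa,\nu}(|\alpha\rangle\langle\alpha|)^{1-s}\,\theta_{N_1'}^{\,s}\big].
\]
Appendix~\ref{app:exponent} shows that $\ln f(s)=-sC+O(s^2+s/r)$. Take $s=\sqrt{(\ln r)/r}$ and $M=\lfloor\exp(rC-a'\sqrt{r\ln r})\rfloor$, with $a'$ a large constant. The expected error is then at most $r^{-4}$.

Averaged over codebooks, the output is $\theta_{N_1'}^{\otimes r}$. For large $r$, the probability that it contains more than $k=\lfloor r(N_1+1)\rfloor$ photons is also at most $r^{-4}$. By Markov's inequality, the codebook meets the photon-number constraint with probability at least $1/r$. The sum of its error and overflow probabilities exceeds $r^{-2}$ with probability at most $2r^{-2}$. Hence some codebook meets the constraint and has this sum at most $r^{-2}$.

\textbf{Decoding.} An $(r,0)$-receiver can measure this code directly. A $(1,q)$-receiver can store the modes as they arrive. At each step it tests whether the total photon number exceeds $k$, and abandons the codeword if so. The space of $r$ modes with at most $k$ photons has dimension $\binom{r+k}{k}\leq2^{r+k}$, so $q\geq r(N_1+2)$ qubits suffice. The product of the test projectors equals the last of them. By the gentle measurement lemma, the total error probability is $O(1/r)$.

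In both cases, Fano's inequality shows that the induced classical channel has mutual information at least $\ln M-O(1)$ for uniform inputs. By Shannon's theorem with an input cost, an outer code achieves the rate $C-O(\sqrt{(\ln r)/r})$ per mode. Take $r=\max\{n,\lfloor q/(N_1+2)\rfloor\}$, and enlarge $c'$ to cover bounded values of $n+q$.
\end{proof}

\begin{remark}
The noiseless channel has to be excluded, since number states and photon counting attain its capacity with $n=1$ and $q=0$. If the sender is restricted to coherent states, then Theorem~\ref{thm:main} also holds for the noiseless channel and for quantum-limited amplifiers. To see this, decrease $\kappa$ and increase $N_S$ with $\kappa N_S$ fixed. This leaves the available outputs unchanged and restores \eqref{eq:assume}.
\end{remark}

\section{Comparison with finite-dimensional channels}\label{sec:finite}

Definition~\ref{def:receiver} applies equally to a classical-quantum channel $x\mapsto\rho_x$. The next theorem shows that, for the noisy channels it covers, the penalty is caused by noncommutativity, however slight.

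\begin{theorem}\label{thm:finite}
Consider a channel with a finite alphabet $\mathcal X$ and positive definite outputs on a finite-dimensional space. Suppose that its Holevo capacity $C$ is attained by a unique input distribution $P^*$. If the states $\rho_x$ with $P^*(x)>0$ commute, then $C(n,q)=C$ for all $n$ and $q$. Otherwise \eqref{eq:main} holds, with constants depending on the channel.
\end{theorem}

\begin{proof}
In the commuting case, measure each output in a common eigenbasis. In the other case, achievability follows from the random-coding bound as before, with no truncation needed. We describe the changes to the converse.

Let $\sigma=\sum_xP^*(x)\rho_x$ and $\Delta_x=C-D(\rho_x\|\sigma)$. Then $\Delta_x\geq0$, and a distribution $P$ is optimal exactly when
\begin{equation}
\sum_xP(x)(\rho_x-\sigma)=0,\qquad\sum_xP(x)\Delta_x=0. \label{eq:kkt}
\end{equation}
Take $Z_i$ to be the input letter $X_i$, and define the deficit as
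\[
F=D(\rho\|\rho_Q\otimes\sigma^{\otimes n})+\sum_i\mathbb E\,\Delta_{X_i}.
\]
Then $J_j-J_{j-1}=nC-F_j-L_j$, and revealing a letter raises the expected deficit by at most $\ln|\mathcal X|$. The proofs of Theorems~\ref{thm:block} and~\ref{thm:main} therefore go through once we have the analogue of Lemma~\ref{lem:step}, for $\ln\dim Q'$ at most a small constant times $n$. So assume that $F\leq\varepsilon^2\sqrt n$.

\textbf{Independence.} For some $\eta<1$ we can write $\rho_x=\eta\rho_x'+(1-\eta)\sigma$ with every $\rho_x'$ a positive definite state. Let $\rho(t)$ be the state of $QB$ obtained with the letters $t\rho_x'+(1-t)\sigma$, and let $G(t)=D(\rho(t)\|\rho_Q\otimes\sigma^{\otimes n})$. We may assume that $\rho_Q$ is invertible.

All these letters lie between two constant multiples of $\sigma$. By operator monotonicity of the logarithm, $\|\ln\rho(t)-\ln(\sigma\otimes\rho(t)_{-i})\|\lesssim1$. The contribution of site $i$ to $d\rho(t)/dt$ has trace norm at most two and vanishing partial trace over that site. Hence $|G'(t)|\lesssim n$.

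We can also write $\rho(t)=\sum_kw_{n,t}(k)\rho_k$, where $\rho_k$ has the letters $\rho'_x$ on $k$ random sites and $\sigma$ on the others. So $G(t)$ is within $\ln(n+1)$ of $\sum_kw_{n,t}(k)D(\rho_k\|\rho_Q\otimes\sigma^{\otimes n})$. Now \eqref{eq:binomial} gives
\[
G(t_\varepsilon)\lesssim G(\eta)+\varepsilon^2G(t_1)+\ln n\lesssim\varepsilon^2\sqrt n.
\]
We obtain $\rho$ from $\rho(t_\varepsilon)$ by replacing each site by $\sigma$ with probability $u=1-\eta/t_\varepsilon$. By convexity, this operation on site $i$ of a state $\omega$ lowers $D(\omega\|\sigma\otimes\omega_{-i})$ by at least a fraction $u$. Proceeding one site at a time and using Pinsker's inequality, we get \eqref{eq:local} with $\sigma$ in place of $\theta$.

\textbf{The input distribution.} It follows that at least $n/2$ unrevealed sites satisfy $\rho\approx\sigma\otimes\rho_U$ and $\mathbb E\,\Delta_{X_i}\leq\varepsilon$. Fix such a site and an operator $0\leq P\leq I$ on $U$. The nonnegative weights $\pi_x=\Tr[(|x\rangle\langle x|\otimes P)\rho_{X_iU}]$ nearly satisfy \eqref{eq:kkt}. The exact nonnegative solutions are the multiples of $P^*$, so by compactness $\pi$ is close to $\Tr[P\rho_U]\,P^*$, uniformly in $P$. This gives \eqref{eq:product} with $\sigma_{ZB}=\sum_xP^*(x)|x\rangle\langle x|\otimes\rho_x$.

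\textbf{Counting dimensions.} Suppose that $L(X_i)<\ell$ at all these sites. Then \eqref{eq:fixed} holds as before. A channel that fixes noncommuting states cannot be entanglement breaking, by the no-broadcasting theorem \cite{BCFJS96}. It therefore produces an entangled state when applied to half of a purification of $\sigma$.

Squashed entanglement \cite{CW04} is continuous \cite{AF04} and positive on entangled states \cite{BCY11}. Use the purification $\sqrt\rho$ as in Lemma~\ref{lem:step}. By compactness, there is a constant $e_0>0$ such that, for small $\varepsilon$ and $\ell$, the reference $R_i$ and the recovered output have squashed entanglement at least $e_0$. By the definition of squashed entanglement and data processing,
\[
I(R_i;Q'|YR_1\cdots R_{i-1})\geq2e_0.
\]
The sum of the left side over all $i$ is at most $2\ln\dim Q'$. This is a contradiction when $\ln\dim Q'\leq e_0n/3$.
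\end{proof}

\section{Conclusion}

For the phase-insensitive channels satisfying \eqref{eq:assume}, we have shown that operating within $\delta$ of capacity takes between $\Omega(\delta^{-2})$ and $O(\delta^{-2}\ln(1/\delta))$ qubits of memory at the receiver. Long outer codes, entangled codewords, and measurements that overlap in time cannot improve the exponent attained by storing one inner codeword and measuring it.

Several questions remain open. We have not determined whether the logarithmic factor is needed. Our constant $c$ relies on the compactness argument in Lemma~\ref{lem:inj}, so the theorem gives no numerical bound for a receiver with a few qubits, and an explicit version would be valuable. The proof does not cover quantum-limited amplifiers with arbitrary inputs, or finite constellations with singular outputs. Finally, Theorem~\ref{thm:local} uses the fact that the sender cannot react to the number of photons that arrive. It would be interesting to know whether feedback lowers the exponent.

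\appendix

\section{Entropy production under loss}\label{app:production}

This appendix proves Lemma~\ref{lem:production}. Truncate the photon number of $A$ and the dimension of $U$, and renormalize. As the truncation is removed, the state converges in trace norm and its mean photon number converges. By (C), both sides of the claimed inequality converge as well. So we may assume that $U$ is finite-dimensional and that the photon number of $A$ is bounded.

For $s\in[0,u]$, put
\[
\omega_s=(\cL_{e^{-s}}\otimes\id)(\omega),\qquad N_s=Ne^{-s},\qquad\zeta=\frac{N_s}{1+N_s}.
\]
Let $\hat a$ be the annihilation operator of $A$, and let $\bar n=\Tr[\omega_s\hat a^\dagger\hat a]$. The quantity to be studied is
\[
\Phi(s)\equiv D(\omega_s\|\theta_{N_s}\otimes\omega_U)=-H(\omega_s)+H(\omega_U)+\ln(1+N_s)-\bar n\ln\zeta .
\]
The finite matrix $\omega_s$ is analytic in $s$ and satisfies $\dot\omega_s=\hat a\omega_s\hat a^\dagger-\frac12\{\hat a^\dagger\hat a,\omega_s\}$. Its rank is constant outside a finite set of points, and we differentiate away from this set.

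Let $\{|e_j\rangle\}$ be an eigenbasis of $\omega_s$ on the whole Hilbert space, with eigenvalues $\lambda_j$, and let $a_{jk}=\langle e_j|\hat a|e_k\rangle$. If $\lambda_j=0$ and $s>0$, positivity forces $0=\langle e_j|\dot\omega_s|e_j\rangle=\sum_k|a_{jk}|^2\lambda_k$. So no infinite terms occur below. We have $\sum_{j,k}|a_{jk}|^2\lambda_k=\bar n$ and $\sum_{j,k}|a_{jk}|^2\lambda_j=\bar n+1$. Therefore
\begin{align}
-\Phi'(s)&=\sum_{j,k}|a_{jk}|^2\lambda_k\ln\frac{\lambda_k}{\lambda_j}+\zeta-\bar n\ln\zeta-(1-\zeta)\bar n\\
&=\sum_{j,k}|a_{jk}|^2\Big[\lambda_k\ln\frac{\lambda_k}{\zeta\lambda_j}-\lambda_k+\zeta\lambda_j\Big]\\
&\geq\big\|\hat a\sqrt{\omega_s}-\sqrt\zeta\,\sqrt{\omega_s}\,\hat a\big\|_2^2\equiv\mathcal E .
\end{align}
The last step uses $x\ln(x/y)-x+y\geq(\sqrt x-\sqrt y)^2$.

The quantity $\mathcal E$ is a Dirichlet form of the quantum Ornstein--Uhlenbeck semigroup \cite{CFL00}, and we recall the argument for its spectral gap. On Hilbert--Schmidt operators $X$, the maps
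\[
\hat b_1X=\frac{\hat aX-\sqrt\zeta\,X\hat a}{\sqrt{1-\zeta}},\qquad
\hat b_2X=\frac{X\hat a^\dagger-\sqrt\zeta\,\hat a^\dagger X}{\sqrt{1-\zeta}}
\]
arise by two-mode squeezing from the annihilation operators $X\mapsto\hat aX$ and $X\mapsto X\hat a^\dagger$. Their common kernel consists of the operators $\sqrt{\theta_{N_s}}\otimes X_U$, and $\hat b_1^\dagger\hat b_1+\hat b_2^\dagger\hat b_2\geq1$ on its orthogonal complement.

Let $\sqrt{\theta_{N_s}}\otimes X_U$ be the projection of $\sqrt{\omega_s}$ onto this kernel, and let $d$ be the distance between the two. Since $\sqrt{\omega_s}$ is Hermitian, $\|\hat b_1\sqrt{\omega_s}\|_2=\|\hat b_2\sqrt{\omega_s}\|_2$, and so $d^2\leq2\mathcal E/(1-\zeta)$. The Cauchy--Schwarz inequality gives $\|\omega_s-\theta_{N_s}\otimes X_UX_U^\dagger\|_1\leq2d$. Comparing the marginals on $U$ then gives $\|\omega_s-\theta_{N_s}\otimes\omega_U\|_1\leq4d$. Hence
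\[
-\Phi'(s)\geq\frac{\|\omega_s-\theta_{N_s}\otimes\omega_U\|_1^2}{32(1+N)} .
\]
This trace distance does not increase with $s$. Integrating over $[0,u]$ proves the lemma.

\section{Calculation of the random-coding exponent}\label{app:exponent}

Let $\zeta_0=\nu/(1+\nu)$, $\zeta_1=N_1'/(1+N_1')$, and $\nu_s=\zeta_0^{1-s}/(1-\zeta_0^{1-s})$. Then
\[
\theta_\nu^{1-s}=(1+\nu)^{s-1}(1+\nu_s)\,\theta_{\nu_s},\qquad
\theta_{N_1'}^{\,s}=(1+N_1')^{-s}\,\zeta_1^{s\hat a^\dagger\hat a}.
\]
Averaging over the displacement turns $\theta_{\nu_s}$ into $\theta_{\nu_s+\kappa N'}$. Using $\Tr[\theta_x z^{\hat a^\dagger\hat a}]=1/(1+x(1-z))$, we find that
\[
f(s)=\frac{(1+\nu)^{s-1}(1+\nu_s)(1+N_1')^{-s}}{1+(\nu_s+\kappa N')(1-\zeta_1^s)} .
\]
This expression is smooth in $(s,N')$ near $(0,N_S)$, also when $\nu=0$. Expanding at $s=0$ gives $\ln f(s)=-s[g(N_1')-g(\nu)]+O(s^2)$. Finally, $g(N_1')=g(N_1)-O(1/r)$.

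\end{document}
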